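\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathsf{ReLU}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Exact Dimension-Free Rate of Deep Networks\\ on Barron's Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best dimension-free rate at which deep networks with $N$ units represent, under square loss, functions whose Fourier transform has $s$ finite moments. Earlier dimension-free bounds stop at the Monte Carlo rate $1/N$. Up to logarithmic factors, we show the following.
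\begin{enumerate}
\item For the logistic, tanh, softplus, GELU, SiLU and squared $\R$ activations, the optimal rate over all dimensions and input distributions is $N^{-1-\min(s,1)}$. This is $N^{-2}$ for Barron's class and $N^{-1-1/K}$ for the class $\mathcal G_K$ of Bresler and Nagaraj.
\item For $\R$ networks the same rate is optimal under the uniform distribution on the ball when $s\le1$, and over all distributions when $s\ge2$.
\item The lower bounds hold for every function of $N$ linear measurements of the input, so no choice of activation, depth or precision can improve the exponent.
\end{enumerate}
The upper bounds come from storing many sinusoids in the Galois conjugates of one algebraic integer. The network computes only that integer, and a triangle waveform reads off the sum of the sinusoids.
\end{abstract}

\section{Introduction}
Barron's theorem \cite{barron} is the standard explanation of how neural networks can escape the curse of dimensionality. If the Fourier transform of $f$ has a finite first moment, then one layer of $N$ sigmoids approximates $f$ on a ball with square loss $O(1/N)$. The bound holds for every input distribution and does not involve the dimension $d$. Its proof writes $f$ as an expectation and spends one neuron on each of $N$ samples.

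Bresler and Nagaraj \cite{bn} studied what depth adds to this picture. They showed that $K$ $\R$ layers achieve the rate $1/N$ on the larger class $\mathcal G_K$, where only the moment of order $s=1/K$ is finite. Liao and Ming \cite{lm} found the sharp rate $N^{-2sD}$ at depth $D$ when $sD\le 1/2$, and \cite{lmy} treats other norms. In these results depth enlarges the class of functions, but the rate never passes $1/N$. The possibility that further layers give a faster rate is raised in \cite[Remark 2]{bn}.

The faster rates that are known depend on the dimension. For a single layer, the gain in the exponent at fixed $s$ vanishes as $d$ grows \cite{makovoz,kb,corrective,sx}. The closest work on deep networks is that of Ma and Yang \cite{my}. They obtain loss $S^{-1-2s/d}$, up to logarithms, with $S$ weights, and ask whether very deep networks do better. For H\"older classes, very deep networks are known to double the classical exponent \cite{yarotsky,syz}. Those constructions use bit extraction \cite{bmm} to look up values on a grid, whose size is exponential in $d$.

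In this paper we find the exact dimension-free exponent. With about $N$ units in about $D$ layers we achieve loss of order $N^{-1}D^{-\min(s,1)}$, up to logarithms. At $D=N$ this meets a lower bound which uses only the fact that the first layer sees $N$ linear functions of the input. In the worst case, therefore, an ordinary deep sigmoid network is nearly as good as an arbitrary function of $N$ optimally chosen projections. In Barron's original setting, the number of neurons needed for $L^2$ error $\epsilon$ is about $1/\epsilon$, where his theorem gives $1/\epsilon^2$.

\paragraph{Organization.}
Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:ideas} describes the construction informally, and Section~\ref{sec:results} states the theorems. The tools are developed in Section~\ref{sec:tools}. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

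\section{Notation, Problem Setup, and Function Classes}\label{sec:setup}

\paragraph{Notation.}
A network with activation $\rho$ and $D$ layers is a function
$\hat f=A_{D+1}\circ\rho\circ A_D\circ\dots\circ\rho\circ A_1$,
where the $A_i$ are affine maps with arbitrary real coefficients and $\rho$ acts on each coordinate. Each evaluation of $\rho$ is a \emph{unit}. There are no skip connections. We write $\ii=\sqrt{-1}$.

The symbol $\tO(X)$ denotes a quantity bounded by $AX(\log N)^c$. Here $c$ is an absolute constant, and $A$ depends only on $s$ and, where it appears, on the parameter $\kappa$ below. Neither depends on $d$.

\paragraph{The representation problem.}
Let $\mu$ be a probability measure on the Euclidean unit ball $B_d\subset\mathbb R^d$. Other radii reduce to this case by scaling. The loss of $\hat f$ is
$\|f-\hat f\|_\mu^2=\int(f-\hat f)^2\,d\mu$.
We call $\mu$ \emph{$\kappa$-regular} if
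\[
\mu\big\{x:|\langle u,x\rangle|>\kappa t/\sqrt d\big\}\le 2e^{-t}
\qquad\text{for all unit vectors $u$ and all } t\ge0 .
\]
By standard concentration inequalities, the uniform measures on the ball, the sphere, the inscribed cube and its vertex set are all $2$-regular.

\paragraph{Activations.}
We call a continuous function $\rho$ \emph{curved} if it has two properties:
\begin{enumerate}
\item It is $C^2$ near some point $t_0$ with $\rho''(t_0)\neq0$.
\item One of $\rho$, $\Delta\rho$, $\Delta^2\rho$ has finite and distinct limits at $\pm\infty$, where $\Delta\rho(t)=\rho(t+1)-\rho(t)$.
\end{enumerate}
The logistic function, tanh, arctan, softplus, GELU, SiLU, ELU and $\R^2$ are curved. The function $\R(t)=\max(t,0)$ is not.

\paragraph{Fourier norms.}
As in \cite{barron,bn}, let $f$ be a real function whose Fourier transform is a finite complex measure. Its polar decomposition gives a finite positive measure $\nu$ and phases $\theta(\xi)\in[-\pi,\pi]$ such that
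\begin{equation}\label{eq:fourier}
f(x)=\int\cos\big(\langle\xi,x\rangle+\theta(\xi)\big)\,\nu(d\xi).
\end{equation}
Put $C_f^s=\int\|\xi\|^s\nu(d\xi)$ and $\|f\|_s=C_f^0+C_f^s$. Then $\mathcal G_K=\{f:\|f\|_{1/K}<\infty\}$. Barron's class corresponds to $s=1$, and the class used for $\R$ networks in \cite{kb} to $s=2$.

\begin{example}\label{ex:wide}
Let $f(x)=\int\R(\langle w,x\rangle+t)\,\lambda(dw,dt)$ be a shallow network of any width, with $\|w\|,|t|\le1$ and $\lambda$ of total variation at most $1$. On $[-2,2]$, $\R$ agrees with a tent function whose Fourier transform is at most $4\min(1,\omega^{-2})$ in modulus. Hence $f$ agrees on $B_d$ with a function of norm $\|\cdot\|_s=O(1/(1-s))$, for every $s<1$.
\end{example}

\section{Using Depth to Evaluate Many Sinusoids at Once}\label{sec:ideas}
Sampling $M$ frequencies from \eqref{eq:fourier} gives loss $1/M$. We keep this step, but evaluate the resulting sum with far fewer than $M$ units.
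\begin{enumerate}
\item An algebraic integer $Z$ and its conjugates add up to an ordinary integer. So $Z$ determines the sum of its other conjugates modulo $1$. This is why powers of a Pisot number approach the integers \cite{salem}.
\item Conjugation commutes with sums and products. We choose the coefficients of a polynomial so that its $n$ conjugate polynomials approximate $n$ prescribed sinusoids. Vectors are packed into cyclotomic integers in a similar way in homomorphic encryption \cite{ckks}.
\item The network evaluates $G$ such polynomials, adds the results, and reduces modulo $1$ only once. The reduction is a triangle waveform of very high frequency, which depth makes cheap \cite{telgarsky,bn}.
\end{enumerate}
For frequencies of size $R$ the polynomials have degree about $R$, and their values have about $nR$ digits. With $N$ units and $D$ layers we can thus afford $G\approx N/R$ and $n\approx D/R$, which gives $M\approx ND/R^2$ samples. This beats direct evaluation when $R<\sqrt D$. Higher frequencies have total mass at most $D^{-s/2}\|f\|_s$, so direct evaluation is accurate enough for them.

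Two further points remove the dimension. First, the ball has only unit variance to share among all directions. Outside the top $D$ principal directions of $\mu$, the sampling variance is therefore already small. Second, a $\R$ network must multiply digit by digit, which costs an extra factor $d$. Under a regular measure the degree drops from $R$ to $R/\sqrt d$, and this exactly repays that factor.

\section{Main Results}\label{sec:results}

\begin{theorem}\label{thm:upper}
Let $s>0$, let $\|f\|_s<\infty$, and let $\mu$ be a probability measure on $B_d$. Assume one of the following:
\begin{enumerate}
\item[(a)] the activation is curved;
\item[(b)] the activation is $\R$ and $\mu$ is $\kappa$-regular;
\item[(c)] the activation is $\R$ and $s\ge2$.
\end{enumerate}
Then for all integers $N\ge2$ and $1\le D\le N$ there is a network $\hat f$ with $\tO(D)$ layers and $\tO(N)$ units such that
\[
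\|f-\hat f\|_\mu^2=\tO\left(\frac{\|f\|_s^2}{N\,D^{\min(s,1)}}\right).
\]
\end{theorem}

The matching lower bound concerns \emph{$N$-index functions}, meaning functions $\phi(Ax)$ with $A\in\mathbb R^{N\times d}$ and $\phi$ Borel measurable. Every network with at most $N$ units in its first layer is of this form.

\begin{theorem}\label{thm:lower}
For every $s>0$ there is $c_s>0$ such that the following hold for all $N\ge2$.
\begin{enumerate}
\item[(a)] Let $d=4N$ and let $\mu$ be uniform on $B_d$. There is $f\neq0$ with $\|f\|_s<\infty$ such that every $N$-index function $\hat f$ satisfies
\[
\|f-\hat f\|_\mu^2\ge c_s\|f\|_s^2\,N^{-1-s}.
\]
\item[(b)] There are $d=O(N)$, a probability measure $\mu$ on $B_d$, and $f\ne0$ with $\|f\|_s<\infty$ such that every $N$-index function $\hat f$ satisfies
\[
\|f-\hat f\|_\mu^2\ge c_s\|f\|_s^2\,N^{-2}(\log N)^{-2s}.
\]
\end{enumerate}
\end{theorem}

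Define the dimension-free rate of an activation $\rho$ by
\[
\mathcal E_\rho(s,N)=\sup_{d}\ \sup_{\mu}\ \sup_{\|f\|_s\le1}\ \inf_{\hat f}\ \|f-\hat f\|_\mu^2,
\]
where $\hat f$ ranges over networks of any depth with at most $N$ units. Apply Theorem~\ref{thm:upper} with both of its parameters equal to $N$ divided by a polylogarithmic factor, and compare with Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:exact}
Up to factors polylogarithmic in $N$,
\[
\mathcal E_\rho(s,N)=N^{-1-\min(s,1)}
\]
for every curved $\rho$ and every $s>0$. The same formula holds for $\R$ when $s\ge2$. It also holds for $\R$ when $s\le1$ and $\mu$ is restricted to the uniform measures on the balls $B_d$.
\end{corollary}

\begin{remark}
The exponent on $\mathcal G_K$ is thus $1+1/K$, and smoothness beyond $s=1$ does not raise the exponent $2$. By Example~\ref{ex:wide}, in cases (a) and (b) a shallow $\R$ network of bounded norm and any width can be replaced by $N$ units at loss $N^{-2+o(1)}$.
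\end{remark}

\begin{remark}
In \cite{bn} the loss is normalized by $C_f^0(C_f^0+C_f^{1/K})$. In that normalization the exact exponent is $1+1/(2K)$, both for curved activations and for $\R$ under the uniform measure. The upper bound follows from $\|f\|_{1/(2K)}^2\le2C_f^0(C_f^0+C_f^{1/K})$, which is a consequence of Cauchy--Schwarz. The lower bound follows from \eqref{eq:lowera} below.
\end{remark}

\begin{remark}\label{rem:weights}
The gain does not come from hiding parameters in dense layers. In case (b), with $d\le N=D$, the network can be chosen with $\tO(N)$ nonzero weights (Appendix~\ref{app:weights}). For $\|f\|_1\le 1$, $L^2$ error $\epsilon$ therefore costs $d+1/\epsilon$ weights up to logarithms, against $d/\epsilon^2$ in Barron's theorem. As in \cite{yarotsky}, the weights have high precision. There is no conflict with lower bounds on the number of bits \cite{mx}.
\end{remark}

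\begin{remark}
Two questions remain open. The first is the exponent of $\mathcal E_{\R}(s,N)$ for $s<2$ when $\mu$ is unrestricted. Section~\ref{sec:casec} and Theorem~\ref{thm:lower} place it between $1+s/2$ and $1+\min(s,1)$. The second is the least depth that attains the optimal rate. We do not claim that Theorem~\ref{thm:upper} is sharp for $D$ much smaller than $N$, and it says nothing about bounded depth.
\end{remark}

\section{Technical Results}\label{sec:tools}
A real number $t=\R(t)-\R(-t)$ is carried through a layer by two units. We use this to store intermediate values and to add networks of different depths.

\subsection{Waveforms and Activations}
Let $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)$ be the triangle waveform of period $1$. The next lemma is a form of the construction in \cite{telgarsky}.

\begin{lemma}\label{lem:triangle}
For $h\in\mathbb N$, a $\R$ network with $h+2$ layers of two units computes $\Lambda$ on $[-2^h,2^h]$.
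\end{lemma}

\begin{lemma}[{\cite[Theorem 4.1]{pgeb}}]\label{lem:cos}
For $0<\epsilon<1/2$ and $T\ge1$, a $\R$ network with $O(\log^2(1/\epsilon)+\log T)$ layers of $O(1)$ units approximates $\cos$ within $\epsilon$ on $[-T,T]$. The implied constants are absolute.
\end{lemma}

Call a network \emph{mixed} if each of its units applies either $\R$ or $t\mapsto t^2$. The following simulation is of a standard kind; see \cite{kl,zlz}.

\begin{lemma}\label{lem:curved}
Let $\rho$ be curved. On a compact set, a mixed network with $D$ layers and $N$ units is a uniform limit of $\rho$-networks with $2D$ layers and at most $8N$ units.
\end{lemma}

Lemmas~\ref{lem:triangle} and~\ref{lem:curved} are proved in Appendix~\ref{app:basic}.

\subsection{Algebraic Integers with Prescribed Conjugates}
Let $q=2n+3$ be a prime with $n\ge1$, and let $\zeta=e^{2\pi\ii/q}$. For $0\le j\le n$, let $a\mapsto a^{(j)}$ be the injective ring homomorphism $\mathbb Z[\zeta]\to\mathbb C$ that sends $\zeta$ to $\zeta^{j+1}$. In particular $a^{(0)}=a$. These maps and their complex conjugates are all $q-1$ embeddings of the ring. Since the trace of an algebraic integer is an integer,
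\begin{equation}\label{eq:trace}
2\re a+2\re\sum_{j=1}^n a^{(j)}\in\mathbb Z\qquad\text{for every }a\in\mathbb Z[\zeta].
\end{equation}

\begin{lemma}\label{lem:conj}
For all $w_1,\dots,w_n\in\mathbb C$ and $0<\delta<1$, there is $a\in\mathbb Z[\zeta]$ with
\[
|a^{(j)}-w_j|\le\delta\quad(1\le j\le n)\qquad\text{and}\qquad|a|\le(5q^2/\delta)^{n+1}.
\]
\end{lemma}

\begin{proof}
Map $\mathbb Z[\zeta]$ into $\mathbb C^{n+1}$ by $a\mapsto(a^{(0)},\dots,a^{(n)})$. The images of $\zeta,\dots,\zeta^{q-1}$ form a real basis. Indeed, a real polynomial $\sum_{l=1}^{q-1}b_lt^l$ that vanishes at $\zeta,\dots,\zeta^{n+1}$ also vanishes at their conjugates and at $0$, so it is zero. Rounding coordinates in this basis shows that every point of $\mathbb C^{n+1}$ is within $q$, in each coordinate, of the image of some element.

Next let $H=\lfloor(5q^2/\delta)^n\rfloor+1$, and consider the $H^{2n+2}$ distinct elements $\sum_{l=1}^{q-1}b_l\zeta^l$ with $b_l\in\{1,\dots,H\}$. The real and imaginary parts of their conjugates of index $1,\dots,n$ lie in $[-qH,qH]$. Cut $[-qH,qH]^{2n}$ into at most $(5q^2H/\delta)^{2n}<H^{2n+2}$ cubes of side at most $\delta/(2q)$. Two elements fall in the same cube. Their difference $v\neq0$ satisfies $|v|\le qH$ and $0<|v^{(j)}|\le\delta/q$ for $1\le j\le n$.

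Finally, choose $u\in\mathbb Z[\zeta]$ whose image is within $q$ of $(0,w_1/v^{(1)},\dots,w_n/v^{(n)})$ in each coordinate, and let $a=uv$. Then $|a^{(j)}-w_j|\le q|v^{(j)}|\le\delta$ and $|a|\le q^2H\le(5q^2/\delta)^{n+1}$.
\end{proof}

\subsection{Packing Sinusoids}
From now on $N\ge2$, $1\le D\le N$, and $\Omega$ is the least power of two with $\Omega\ge N^{1/s}$. For positive integers $b$ and $m$ put
\begin{equation}\label{eq:M}
M(b,m)=\Big\lceil N\max\Big\{1,\frac{D}{bm^2}\Big\}\Big\rceil\le N^2 .
\end{equation}
In the next lemma $m$ bounds the phases, and $b$ is roughly the cost of one multiplication.

\begin{lemma}\label{lem:pack}
Let $M=M(b,m)$, let $\mu$ be a probability measure on $B_k$, and let
\[
g(x)=\frac1M\sum_{l=1}^M\cos\big(\langle\xi_l,x\rangle+\theta_l\big),\qquad\|\xi_l\|\le\Omega,\quad|\theta_l|\le\pi .
\]
If $k\le b$, there is a $\R$ network $\hat g$ with $\tO(D)$ layers and $\tO(N)$ units such that
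\[
\|g-\hat g\|_\mu^2\le5N^{-2}+4\mu\big\{x:\max_l|\langle\xi_l,x\rangle|>m\big\}.
\]
If instead $b=1$ and $k\le N$, the same holds with a mixed network.
\end{lemma}

\begin{proof}
Put $\epsilon=N^{-2}$. If $bm^2\ge D$ then $M=N$, and we average $N$ copies of the network in Lemma~\ref{lem:cos}. The inner products are absorbed into the first layer.

So assume $bm^2<D$. Then $k\le N$ in both cases. Let $G=\lceil N/(bm)\rceil$. By Bertrand's postulate there is $n$ with $D/m\le n\le6D/m$ such that $q=2n+3$ is prime. Since $Gn\ge M$, we can label the terms of $g$ by pairs $(p,j)$ with $1\le p\le G$ and $1\le j\le n$. Give each term the coefficient $w_{pj}=e^{\ii\theta_{pj}}/(8M)$, and set $w_{pj}=0$ and $\xi_{pj}=0$ for unused pairs. Then
\begin{equation}\label{eq:g}
\frac{g(x)}4=2\re\sum_{p,j}w_{pj}e^{\ii\langle\xi_{pj},x\rangle},\qquad\sum_{p,j}|w_{pj}|=\frac18 .
\end{equation}
Fix the parameters
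\[
\eta=\frac{\epsilon}{24m},\quad
\ell=\Big\lceil\log_2\frac{e^4}\eta\Big\rceil,\quad
\beta=\Big\lceil\log_2\frac{k\Omega}\eta\Big\rceil,\quad
Q=2^\beta,\quad
\delta=\frac{\eta}{2^{\ell+1}kQGn}.
\]
Each of $\ell$, $\beta$ and $\log(1/\delta)$ is $O(\log N)$, with a constant depending only on $s$.

\medskip\noindent\textbf{Rounding the input.}
Let $\gamma=\epsilon/(2k)$. Given $\tau\in[0,1)$, call $x$ \emph{good} if every $Qx_i+\tau$ is at distance at least $\gamma$ from $\mathbb Z$. For uniformly random $\tau$, a fixed $x$ fails to be good with probability at most $\epsilon$. So we can fix $\tau$ such that the good points have $\mu$-measure at least $1-\epsilon$.

Let $z_i=\lfloor Qx_i+\tau\rfloor$, so that $|z_i|\le Q$ and $|z_i-Qx_i|\le1$. Start from $t=Qx_i+\tau+Q$, and for $a=\beta+1,\dots,0$ compute
\begin{equation}\label{eq:digit}
\sigma=\frac{\R(t-2^a+\gamma)-\R(t-2^a)}{\gamma},\qquad t\leftarrow t-2^a\sigma .
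\end{equation}
For good $x$, the values $\sigma$ are exactly the binary digits of $z_i+Q$. Computing and storing all digits takes $O(\beta)$ layers and $O(k\beta^2)$ units.

\medskip\noindent\textbf{The polynomial.}
Use Lemma~\ref{lem:conj} to choose $a_p$, $c_{pi}$ and $e_0,\dots,e_\ell$ in $\mathbb Z[\zeta]$, each of modulus at most $H=(5q^2/\delta)^{n+1}$, such that for $1\le j\le n$
\[
|a_p^{(j)}-w_{pj}|\le\delta,\qquad
\Big|c_{pi}^{(j)}-\frac{\ii\,(\xi_{pj})_i}{mQ}\Big|\le\delta,\qquad
\Big|e_l^{(j)}-\frac1{l!}\Big|\le\delta .
\]
Define
\[
Y_p=\sum_{i=1}^kc_{pi}z_i,\qquad E_p=\sum_{l=0}^\ell e_lY_p^l,\qquad Z=\sum_{p=1}^Ga_pE_p^m .
\]
These lie in $\mathbb Z[\zeta]$ because the $z_i$ are integers. Moreover
$|Z|\le GH\big((\ell+1)H(kQH)^\ell\big)^m$,
so $1+2|Z|\le2^h$ for an integer $h=\tO(nm)=\tO(D)$ that does not depend on $x$.

\medskip\noindent\textbf{Its conjugates.}
Suppose $\max_l|\langle\xi_l,x\rangle|\le m$. Fix $(p,j)$ and put $y=\langle\xi_{pj},x\rangle/m\in[-1,1]$. Then
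\[
|Y_p^{(j)}-\ii y|\le kQ\delta+\Omega\sqrt k/Q\le2\eta ,
\]
and in particular $|Y_p^{(j)}|\le2$. We use $|e^w-1|\le2|w|$ for $|w|\le1$, and $\sum_{l>\ell}2^l/l!\le2^{-\ell}e^4$. This gives
\[
|E_p^{(j)}-e^{\ii y}|\le2^{\ell+1}\delta+2^{-\ell}e^4+4\eta\le6\eta .
\]
Hence $(E_p^{(j)})^m$ is within $(1+6\eta)^m-1\le12m\eta=\epsilon/2$ of $e^{\ii\langle\xi_{pj},x\rangle}$, and has modulus at most $2$. Summing over $p$ and $j$,
\[
\Big|\sum_{j=1}^nZ^{(j)}-\sum_{p,j}w_{pj}e^{\ii\langle\xi_{pj},x\rangle}\Big|\le2Gn\delta+\frac\epsilon{16}\le\frac\epsilon8 .
\]
By \eqref{eq:trace} and \eqref{eq:g}, the number $\frac14-2\re Z$ is congruent modulo $1$ to a number within $\epsilon/4$ of $(1+g(x))/4\in[0,\frac12]$. The function $\Lambda$ is $1$-Lipschitz and equals the identity on $[0,\frac12]$. Therefore
\begin{equation}\label{eq:readout}
\Big|\,4\Lambda\big(\tfrac14-2\re Z\big)-1-g(x)\Big|\le\epsilon .
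\end{equation}

\medskip\noindent\textbf{The network.}
We compute the complex number $Z$, stored as two reals, and none of its conjugates. Each $a_pE_p^m$ is a fixed polynomial of degree at most $m\ell$ in $Y_p$. Horner's rule evaluates it in $m\ell$ steps of the form $u\leftarrow Y_pu+\text{constant}$. We run the $G$ evaluations in parallel. Each step takes two layers, one to form products and one to store the new $u$.

In a mixed network we first store $Y_p$, which is an affine function of the digits. A step then costs $O(1)$ units, since $4vw=(v+w)^2-(v-w)^2$.

In a $\R$ network we keep the digits instead. Then $Y_pu$ is a linear combination of $u$ and the $k(\beta+2)$ products of $u$ with a digit. For $\sigma\in\{0,1\}$ and real $|v|\le U$,
\[
\sigma v=\R(v+U\sigma-U)-\R(-v+U\sigma-U).
\]
We take $U$ larger than the modulus of each of the finitely many values of $u$ that arise from good inputs. A step then costs $O(k\beta)$ units.

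In both cases a step costs $\tO(b)$ units. So $Z$ is computed exactly on good inputs with $\tO(k+Gmb)=\tO(N)$ units in $\tO(m)$ layers, and $m\le D$. Lemma~\ref{lem:triangle} evaluates the waveform in \eqref{eq:readout} with $\tO(D)$ further layers and units. A last layer clips the result to $[-1,1]$.

The error is at most $\epsilon$ at good points with $\max_l|\langle\xi_l,x\rangle|\le m$, and at most $2$ elsewhere. Since $\epsilon^2+4\epsilon\le5N^{-2}$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
We may assume that $\|f\|_s=1$ and that $D$ is a power of two.

\paragraph{Reduction to one frequency scale.}
Split $\nu$ into its restrictions $\nu_1$ to $\{\|\xi\|\le1\}$ and $\nu_R$ to $\{R/2<\|\xi\|\le R\}$ for $R=2,4,\dots$. Let $w_R$ be the mass of $\nu_R$, and omit the empty pieces. Then $f=\sum_Rw_Rh_R$, where $h_R$ is given by \eqref{eq:fourier} with the probability measure $\nu_R/w_R$. We have
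\[
\sum_Rw_RR^s\le2^s,\qquad\sum_{R>\Omega}w_R\le\Omega^{-s}\le1/N .
\]
We discard the terms with $R>\Omega$, which changes $f$ by at most $1/N$ and leaves $O(\log N)$ terms.

Suppose that, for some fixed $a>0$, each remaining $h=h_R$ has a network $\hat h$ with $\tO(D)$ layers and $\tO(N)$ units such that
\begin{equation}\label{eq:goal}
\|h-\hat h\|_\mu^2=\tO\Big(\frac1N\min\Big\{1,\frac{R^a}D\Big\}\Big).
\end{equation}
With $\alpha=\min(1,2s/a)$ we have $\min\{1,R^a/D\}\le R^{2s}D^{-\alpha}$. By the triangle inequality, $\sum_Rw_R\hat h_R$ then approximates $f$ with loss $\tO(N^{-1}D^{-\alpha})$.

It thus suffices to prove \eqref{eq:goal} with $a=2$ in cases (a) and (b), and with $a=4$ in case (c). Additional losses of order $N^{-2}$ do not affect \eqref{eq:goal}.

\paragraph{Sampling an increment.}
Let $P,P'$ be orthogonal projections, and put
\[
v(P,P')=\min\Big\{4,\ \sup_{\|\xi\|\le R}\int\langle\xi,(P-P')x\rangle^2\mu(dx)\Big\}.
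\]
Let $g$ be the average of $M$ independent sinusoids $\cos(\langle\xi,x\rangle+\theta(\xi))$ with $\xi\sim\nu_R/w_R$. The values of one sinusoid at $Px$ and $P'x$ differ by at most $\min\{2,|\langle\xi,(P-P')x\rangle|\}$. Computing the variance and using Fubini's theorem, we find a realization of $g$ with
\begin{equation}\label{eq:sample}
\big\|(h\circ P-h\circ P')-(g\circ P-g\circ P')\big\|_\mu^2\le v(P,P')/M .
\end{equation}
If $P'=0$, then $h\circ P'$ and $g\circ P'$ are constants, which go into the output bias.

\paragraph{Removing the small directions.}
The matrix $\int xx^{\mathsf T}\mu(dx)$ has trace at most $1$, so its $(k+1)$st largest eigenvalue is at most $1/(k+1)$. Let $P_k$ project onto its top $k$ eigenvectors, with $P_0=0$ and $P_k=I$ for $k\ge d$. Then
\begin{equation}\label{eq:pca}
v(P_{k'},P_k)\le\min\{4,R^2/(k+1)\}\qquad(k'\ge k).
\end{equation}
Apply \eqref{eq:sample} with $(P,P')=(I,P_D)$ and $M=N$, and implement the $2N$ sinusoids within $N^{-2}$ by Lemma~\ref{lem:cos}. This gives a $\R$ network with $\tO(1)$ layers and $\tO(N)$ units that approximates $h-h\circ P_D$ with loss $O(N^{-1}\min\{1,R^2/D\})$.

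In cases (a) and (c) it remains to approximate $h\circ P_D$. We use the following observation. The function $g\circ P_k$ is an average of sinusoids in the $\min(k,d)$ coordinates of $P_kx$. These coordinates are linear in $x$ and lie in a unit ball, and $|\langle\xi,P_kx\rangle|\le R$ throughout $B_d$. Hence Lemma~\ref{lem:pack}, applied to the image of $\mu$ with $m=R$, gives loss at most $5N^{-2}$.

\subsection{Curved Activations}
Apply \eqref{eq:sample} with $(P,P')=(P_D,0)$ and $M=M(1,R)$. By \eqref{eq:M}, the sampling loss is at most
\[
\frac4M\le\frac4N\min\Big\{1,\frac{R^2}D\Big\}.
\]
Since $D\le N$, Lemma~\ref{lem:pack} implements $g\circ P_D$ by a mixed network. This proves \eqref{eq:goal} with $a=2$ for mixed networks. Lemma~\ref{lem:curved} transfers it to every curved activation.

\subsection{ReLU with a Regular Measure}\label{sec:caseb}
Here no projection is needed. Integrating the tail bound gives $\int\langle\xi,x\rangle^2\mu(dx)\le4\kappa^2\|\xi\|^2/d$. Hence
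$v:=v(I,0)\le4\min\{1,\kappa^2R^2/d\}$.
Take
\[
b=d,\qquad m=\big\lceil5\kappa R\ln N/\sqrt d\,\big\rceil,\qquad M=M(d,m),
\]
and choose $g$ by \eqref{eq:sample} with $(P,P')=(I,0)$. Whatever the sampled frequencies are, regularity gives
\[
\mu\big\{\max_l|\langle\xi_l,x\rangle|>m\big\}\le2MN^{-5}\le N^{-2}.
\]
So Lemma~\ref{lem:pack} implements $g$ by a $\R$ network with loss at most $9N^{-2}$.

We claim that $v\,d\,m^2=\tO(R^2)$. If $R^2\le d$, then $m=\tO(1)$ and $vd\le4\kappa^2R^2$. If $R^2>d$, then $dm^2=\tO(R^2)$ and $v\le4$. Therefore the sampling loss is
\[
\frac vM\le\frac1N\min\Big\{v,\frac{v\,d\,m^2}D\Big\}=\tO\Big(\frac1N\min\Big\{1,\frac{R^2}D\Big\}\Big),
\]
which is \eqref{eq:goal} with $a=2$.

\subsection{ReLU with an Arbitrary Measure}\label{sec:casec}
As in multilevel Monte Carlo \cite{heinrich}, write
\[
h\circ P_D=h(0)+\sum_{k=1,2,4,\dots,D}\big(h\circ P_k-h\circ P_{\lfloor k/2\rfloor}\big).
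\]
For the term indexed by $k$, apply \eqref{eq:sample} with $M=M(k,R)$. By \eqref{eq:pca}, its sampling loss is at most
\[
\frac1N\min\Big\{4,\frac{2R^2}k\Big\}\min\Big\{1,\frac{kR^2}D\Big\}\le\frac4N\min\Big\{1,\frac{R^4}D\Big\}.
\]
Lemma~\ref{lem:pack} with $b=k$ implements both $g\circ P_k$ and $g\circ P_{\lfloor k/2\rfloor}$ by $\R$ networks. There are $O(\log N)$ terms, so \eqref{eq:goal} holds with $a=4$. This gives loss $\tO(N^{-1}D^{-\min(1,s/2)})$ for every $s>0$. Taking $s\ge2$ proves case (c) and completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
A first layer narrower than the input is blind to some directions; qualitative forms of this obstruction appear in \cite{lu}. We measure how much of $f$ lies in those directions.

Let $\hat f=\phi(Ax)$. We may assume $\hat f\in L^2(\mu)$, since otherwise the loss is infinite. Suppose that some map preserves $\mu$ and $Ax$ but changes the sign of a bounded function $\psi$. Then $\mathbb E[\hat f\psi]=0$, where $\mathbb E$ is expectation under $\mu$. By Cauchy--Schwarz,
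\begin{equation}\label{eq:test}
\|f-\hat f\|_\mu^2\ge\frac{(\mathbb E[f\psi])^2}{\mathbb E[\psi^2]} .
\end{equation}

\paragraph{Part (a).}
Let $\sigma_j=1$ for $j\le2N$ and $\sigma_j=-1$ for $2N<j\le d=4N$. Put
\[
f(x)=\frac1d\sum_{j=1}^d\sigma_j\cos(\sqrt d\,x_j),\qquad\text{so that}\qquad C_f^0=1,\quad C_f^s=d^{s/2}.
\]
The kernel of $A$ has codimension at most $N$. So it contains an $N$-dimensional subspace $V_+$ supported on the first $2N$ coordinates, and an $N$-dimensional subspace $V_-$ supported on the last $2N$. Let $\Pi_\pm$ be the orthogonal projections onto $V_\pm$, let $S=\Pi_+-\Pi_-$, and let $\psi(x)=x^{\mathsf T}Sx$. An orthogonal map that exchanges $V_+$ and $V_-$ and fixes $(V_+\oplus V_-)^\perp$ preserves $\mu$ and $Ax$ and changes the sign of $\psi$. Hence \eqref{eq:test} applies.

With $\lambda=1/((d+2)(d+4))$, the moments of the uniform measure on $B_d$ are
\[
\mathbb E[x_1^2x_2^2]=\lambda,\qquad\mathbb E[x_1^4]=3\lambda,\qquad\mathbb E[x_1^6]=\frac{15\lambda}{d+6}.
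\]
Since $\tr S=0$ and $\tr S^2=2N$, we get $\mathbb E[\psi^2]=\lambda\big((\tr S)^2+2\tr S^2\big)=d\lambda$.

By symmetry and $\tr S=0$, we also have $\mathbb E[\cos(\sqrt d\,x_j)\psi]=S_{jj}J$, where
\[
J=\mathbb E\big[\cos(\sqrt d\,x_1)(x_1^2-x_2^2)\big].
\]
As $\sum_j\sigma_jS_{jj}=2N$, it follows that $\mathbb E[f\psi]=J/2$. The inequality $0\le\cos t-1+t^2/2\le t^4/24$ gives
\[
J\le-\frac d2(3\lambda-\lambda)+\frac{d^2}{24}\cdot\frac{15\lambda}{d+6}\le-\frac38\,d\lambda .
\]
Since $\lambda\ge1/(3d^2)$ for $d\ge4$, \eqref{eq:test} yields
\begin{equation}\label{eq:lowera}
\|f-\hat f\|_\mu^2\ge\frac9{256}\,d\lambda\ge\frac3{1024N}.
\end{equation}
Part (a) follows because $\|f\|_s^2\le4(4N)^s$.

\paragraph{Part (b).}
Choose $n=2^k$ with $2N\le n<4N$, and let $d=k+n$. Let $\mu$ be the law of $x=(y,z)$, defined as follows. We set $y=u/\sqrt{2k}$ with $u$ uniform on $\{0,1\}^k$. Independently, $z$ is uniform on the sphere of radius $1/\sqrt2$ in $\mathbb R^n$. Index the coordinates of $z$ by $a\in\{0,1\}^k$, and put
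\[
f(y,z)=\frac1n\sum_a\sin\big(\pi\sqrt{2k}\,\langle a,y\rangle+z_a\big).
\]
Every frequency has norm at most $5k$, so $\|f\|_s\le2(5k)^s$. On the support of $\mu$ we have $f=\frac1n\sum_a\chi_a\sin z_a$, where $\chi_a=(-1)^{\langle a,u\rangle}$. The vector $\chi=(\chi_a)$ satisfies $\mathbb E[\chi\chi^{\mathsf T}]=I$.

Let $\Pi$ be the orthogonal projection onto an $(n/2)$-dimensional subspace of $\{z:A(0,z)=0\}$, and let $\psi=\langle\Pi\chi,z\rangle$. The reflection $z\mapsto z-2\Pi z$ preserves $\mu$ and $Ax$ and changes the sign of $\psi$.

We have $\mathbb E[z_{a'}\sin z_a]=0$ for $a'\ne a$. Also $J:=\mathbb E[z_a\sin z_a]\ge\frac9{10}\mathbb E[z_a^2]=\frac9{20n}$, because $z_a^2\le1/2$. Thus
\[
\mathbb E[f\psi]=\frac Jn\tr\Pi=\frac J2,\qquad\mathbb E[\psi^2]=\frac{\tr\Pi}{2n}=\frac14 .
\]
By \eqref{eq:test}, the loss is at least $J^2\ge1/(80N^2)$. Since $k=O(\log N)$, this proves part (b) and completes the proof of Theorem~\ref{thm:lower}. \qed

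\appendix
\section{Supplementary Material}

\subsection{Waveforms and Activations -- Proofs}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
Let $t_0=|t|$ and $t_j=|t_{j-1}-2^{h-j}|$ for $1\le j\le h$. By induction, $t_j\in[0,2^{h-j}]$ and $\Lambda(t_j)=\Lambda(t)$. Hence $\Lambda(t)=\frac12-|t_h-\frac12|$. Each of the $h+2$ absolute values takes one layer of two units.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curved}]
Choose $t_1$ near $t_0$ with $\rho'(t_1)\ne0$. As $h\to0^+$, uniformly on compact sets,
\[
\frac{\rho(t_1+ht)-\rho(t_1)}{h\rho'(t_1)}\to t,\qquad
\frac{\rho(t_0+ht)+\rho(t_0-ht)-2\rho(t_0)}{h^2\rho''(t_0)}\to t^2 .
\]
So one layer approximates the identity with one unit, a square with two, and a product with four.

By the second property of a curved activation, some constant plus a linear combination of at most three shifts of $\rho$ is a function $S$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. This function is continuous and hence bounded. It follows that $tS(t/h)\to\R(t)$ uniformly on compact sets. A first layer of at most four units gives $S(t/h)$ and an approximation of $t$, and a second layer of four units multiplies them.

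Thus each unit of a mixed network is a locally uniform limit of two-layer $\rho$-networks with at most eight units. Locally uniform convergence to continuous limits is preserved by composition, which proves the lemma.
\end{proof}

\subsection{Counting Weights -- Proof of Remark~\ref{rem:weights}}\label{app:weights}
Let $d\le N=D$. Section~\ref{sec:caseb} applies Lemma~\ref{lem:pack} once for each of $O(\log N)$ frequency scales, with $b=k=d$.

If $dm^2<D$, the network built there already has $\tO(N)$ nonzero weights. Rounding uses $\tO(d)$ of them. Each Horner step uses $\tO(d)$ for each $p$, because a product unit reads only one stored digit and one stored component of $u$. The sum over $p$ and the triangle waveform use $\tO(G+D)$.

If $dm^2\ge D$, then $M=N$ and we must avoid the $Nd$ weights of the first layer. We encode all the phases in one number, in the manner of \cite{vys}. Let $\epsilon=N^{-2}$, and compute $z$ by \eqref{eq:digit}, now with $Q$ the least power of two exceeding $2d(\Omega+1)/\epsilon$. Round each $Q\xi_l$ to a vector $v_l\in\mathbb Z^d$. Then
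\[
\big|\langle v_l,z\rangle/Q^2-\langle\xi_l,x\rangle\big|\le(d+\Omega\sqrt d)/Q\le\epsilon/2 .
\]
Let $B$ be the least power of two exceeding $2Q^2(\Omega+1)$, and put
\[
T=\sum_{l=1}^N\big(\langle v_l,z\rangle+B/2\big)B^{l-1}.
\]
This integer is an affine function of $z$, so it costs $\tO(d)$ weights. Its base-$B$ digits are the numbers $\langle v_l,z\rangle+B/2$.

Read the binary digits of $T$ from the top, using \eqref{eq:digit} with $\gamma=1$, which is exact on integers. After each block of $\log_2B$ digits, apply Lemma~\ref{lem:cos} with accuracy $\epsilon/2$ to $\langle v_l,z\rangle/Q^2+\theta_l$, and add the result to a running sum. Finally divide by $N$ and clip to $[-1,1]$. This part has $\tO(N)$ layers of $O(1)$ units. The error is at most $\epsilon$ on good inputs and at most $2$ elsewhere, so the conclusion of Lemma~\ref{lem:pack} holds with $\tO(N)$ nonzero weights. \qed

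\end{document}
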